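\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\title{\LARGE \bf Output-Feedback LQR Control with Sparse Disturbances:\\ An Entropy Criterion for Overcoming Unstable Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^\intercal}
\newcommand{\gap}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wb}{\hat w}
\newcommand{\isep}{\mathrel{{.}\,{.}}\nobreak}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
Unstable zeros between the disturbance and the sensors generally prevent linear output feedback from matching the state-feedback Linear Quadratic Regulator (LQR), however accurate the sensors are. We determine when nonlinear feedback escapes this limitation. We consider observable discrete-time plants in which the disturbance enters the next measurement through an injective matrix, and we let Gaussian background noise of size $\eps$ tend to zero. For centered i.i.d.\ disturbances of finite variance, the LQR cost is recovered if and only if the disturbance has conditional differential entropy $-\infty$ along every unstable zero direction. Necessity assumes that the LQR gain annihilates no unstable zero mode. In particular, any positive probability of a disturbance-free step suffices for recovery. For finite scalar moving averages, the criterion is a converse to Kanter's entropy-power obstruction. Finally, we treat bounded adversarial disturbances with duty cycle $p<1$, for plants that have an unstable zero, no zero on the unit circle, and no two distinct unstable zeros whose ratio is a root of unity. An explicit policy follows the LQR trajectory with mean quadratic error $O(1/\log(1/\eps))$, and under the gain condition this rate is optimal for $p\ge 1/2$.
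\end{abstract}

\section{Introduction}
Faults and attacks on cyber-physical systems tend to act at isolated times, and it is natural to ask what a controller can gain from this structure. Pfrommer and Sojoudi \cite{ps} posed the question for LQR control. They found that even a policy that knows the disturbance values, though not their times, approaches the standard regulator as the disturbances become rare. All of their policies observe the full state. We show that the picture changes under output feedback, where sparsity can remove a limitation that no linear controller avoids.

That limitation comes from zeros. Kwakernaak and Sivan \cite{ks} showed that the optimal linear filter becomes exact with vanishing sensor noise only under a minimum-phase condition on the path from disturbance to measurement. The same condition governs loop transfer recovery \cite{ds,mac} and unknown-input observers \cite{hautus}, and the error caused by unstable zeros is computed in \cite{bsmk}. For Gaussian disturbances these results bind all controllers. We characterize the i.i.d.\ disturbances for which the limitation persists.

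The closest earlier work concerns nonlinear prediction. Kanter \cite{kanter} bounded the prediction error of a moving average from below in terms of the entropy power of its i.i.d.\ input. Shepp, Slepian and Wyner \cite{ssw} extended the bound and computed optimal predictors of two-term averages for several particular input laws; see also \cite{rosenblatt}. Van Handel \cite{vh} related the vanishing-noise accuracy of continuous-time nonlinear filters to the information in the infinite noiseless past, with explicit tests for finite-state and linear Gaussian models. We use this viewpoint, and our lower bound descends from Kanter's. Our main contribution is the converse: nothing is lost whenever the entropy power is zero. To our knowledge this is new even for two-term averages.

In the security literature, unstable zeros enable zero-dynamics attacks \cite{teixeira}. Sparsity across channels is known to permit state reconstruction \cite{fawzi,show} and noiseless input inversion \cite{poe}. For sparsity in time, \cite{ckmy} filters uniformly stable systems when a random fraction, below one half, of the measurements is corrupted. When the lost measurements are identified, resonances among eigenvalues determine what can be observed \cite{park,jungers}. Our adversary chooses both times and values, does not reveal the times, and may disturb most steps. Section~\ref{sec:contributions} lists our results.

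\subsection{Notation}
We write $\|\cdot\|$ for Euclidean and induced norms, $F^\dagger$ for a pseudoinverse, and $\Pi_U$ for the orthogonal projection onto a subspace $U$. The integers $j$ with $a\le j<b$ form the interval $[a\isep b)$. The letter $c$ denotes positive constants that may change between lines and do not depend on the horizon or the noise level. Measurability is understood up to null sets.

For a square-integrable random vector $X$ in a Euclidean space $U$, the conditional differential entropy is
\begin{align}
h(X|Y)={}&\tfrac12\E\|X\|^2+\tfrac{\dim U}{2}\log 2\pi \nonumber\\
&-\mathrm{KL}(P_{X,Y}\,\|\,\gamma_U\otimes P_Y), \label{eq:entropy}
\end{align}
where $\gamma_U$ is the standard Gaussian law. This is the usual quantity when $X$ has a conditional density, and it is $-\infty$ otherwise. The value $-\infty$ corresponds to zero entropy power.

\section{Problem Statement}
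We study the partially observed system
\begin{align*}
x_{t+1}&=Ax_t+Bu_t+Ed_t+\eps\omega_t,\\
y_t&=Cx_t+Fd_t+\eps\nu_t,\qquad t\in[0\isep T),
\end{align*}
with state $x_t\in\R^n$, known $x_0$, input $u_t\in\R^m$ and disturbance $d_t\in\R^l$. The noise pairs $(\omega_t,\nu_t)$ are i.i.d.\ centered Gaussians with a fixed nonsingular covariance, and $0<\eps\le1$. The measurement $y_t$ arrives at the end of step $t$. For example, a noisy reading of $C_0x_{t+1}$ has this form with $C=C_0A$ and $F=C_0E$, once the known input term is subtracted.

We use two disturbance models. In the \textit{i.i.d.\ model}, the $d_t$ are i.i.d.\ with a known centered law of finite variance, and are independent of the noise. In the \textit{adversarial model}, the $d_t$ may depend on the noise and the inputs in any way, subject to $\|d_t\|\le\wb$ and
\begin{equation}\label{eq:budget}
|\{t\in I: d_t\ne0\}|\le k+p|I|\quad\text{for all intervals } I.
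\end{equation}
Here $\wb>0$, $k\ge1$ and the duty cycle $p\in[0,1]$ are fixed.

The cost is
\[
J=\E\Big(x_T\T Px_T+\sum_{t=0}^{T-1}\big[x_t\T Qx_t+u_t\T Ru_t\big]\Big),
\]
where $Q\succeq0$, $R\succ0$, and $P$ is the stabilizing solution of the algebraic Riccati equation. Put $\bar R=R+B\T PB$ and $K=\bar R^{-1}B\T PA$. Three kinds of policy will appear:
\begin{enumerate}
\item The \textbf{blind online policy} of \cite{ps} observes the state and plays $u_t=-Kx_t$. It is the optimal causal policy in the i.i.d.\ model. Its cost is denoted $J^b$.
\item An \textbf{output-feedback policy} $\pi$ chooses $u_t$ as a measurable function of $y_0,\dots,y_{t-1}$ and an independent random seed. Its cost is denoted $J^\pi$.
\item An \textbf{affine policy} is an output-feedback policy for which these functions are deterministic and affine.
\end{enumerate}
We measure $\pi$ against the blind policy by
\[
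\Delta_T=\E\sum_{t=0}^{T-1}(u_t+Kx_t)\T\bar R\,(u_t+Kx_t).
\]
In the i.i.d.\ model, completing squares gives $\Delta_T=J^\pi-J^b$. In either model, the difference of the two trajectories under the same disturbances and noise starts at zero and is undisturbed. Completing squares shows that its cost is $\Delta_T$, so
\begin{equation}\label{eq:triangle}
\big|\sqrt{J^\pi}-\sqrt{J^b}\big|\le\sqrt{\Delta_T}.
\end{equation}
The \textit{recovery gap} is
\[
\gap(\eps)=\limsup_{T\to\infty}\ \inf_\pi\ \sup_d\ \Delta_T/T,
\]
with the supremum omitted in the i.i.d.\ model.

\begin{assumption}\label{ass:standing}
The pair $(A,B)$ is stabilizable, $(A,Q)$ is detectable, $(A,C)$ has no nonzero unobservable eigenvalue, and $F$ has full column rank.
\end{assumption}
Assumption~\ref{ass:standing} holds throughout. The rank condition is the usual one for recovery without delay in minimum-phase plants \cite{mac,hautus}. A number $z\in\mathbb C$ is a \textit{zero}, with complex \textit{state direction} $\xi\ne0$ and \textit{input direction} $v$, if
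\[
A\xi+Ev=z\xi,\qquad C\xi+Fv=0.
\]
It is \textit{unstable} if $|z|>1$. In that case $v\neq0$ by Assumption~\ref{ass:standing}, and we put $U(v)=\operatorname{span}(\operatorname{Re}v,\operatorname{Im}v)\subseteq\R^l$.

\begin{assumption}\label{ass:gain}
$K\xi\ne0$ for every state direction $\xi$ of an unstable zero.
\end{assumption}
This excludes modes that the regulator would ignore. It is used only for lower bounds.

\subsection{Contributions}\label{sec:contributions}
Section~\ref{sec:entropy} settles the i.i.d.\ model. For a subspace $U\subseteq\R^l$, define the entropy of the disturbance along $U$ by
\[
h_U=h(\Pi_Ud_0\,|\,\Pi_{U^\perp}d_0).
\]
We prove that $\gap(\eps)\to0$ if $h_{U(v)}=-\infty$ for every input direction $v$ of an unstable zero. Otherwise, under Assumption~\ref{ass:gain}, the gap is bounded away from zero. The condition holds whenever $\Pr(d_0=0)>0$, however small this probability and however unstable the zeros.

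Section~\ref{sec:adversarial} drops independence. For plants with an unstable zero and no zero on the unit circle, we construct a policy with gap $O(1/\log(1/\eps))$ for all duty cycles below a plant-dependent number $\delta\ge1/n$. We have $\delta=1$ if no two distinct unstable zeros have a ratio that is a root of unity. Under Assumption~\ref{ass:gain}, no policy has a better rate when $p\ge1/2$.

\section{The Entropy Criterion}\label{sec:entropy}
We first reduce control to estimation in a finite moving average. We then state the criterion and prove its two halves.

\subsection{Reduction to estimation}
Choose $L$ such that $A-LC$ is nilpotent, and run the observer
\[
\bar x_{t+1}=A\bar x_t+Bu_t+Lr_t,\qquad r_t=y_t-C\bar x_t,
\]
from $\bar x_0=x_0$. The error $e_t=x_t-\bar x_t$ and the residual $r_t$ satisfy
\begin{equation}\label{eq:error}
\begin{aligned}
e_{t+1}&=(A-LC)e_t+(E-LF)d_t+\eps(\omega_t-L\nu_t),\\
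r_t&=Ce_t+Fd_t+\eps\nu_t.
\end{aligned}
\end{equation}
These equations do not involve the inputs. Writing $u_t=-K\bar x_t-\kappa_t$ identifies output-feedback policies with estimates $\kappa_t$ that depend on $r_0,\dots,r_{t-1}$ and the seed. Up to constant factors, $\Delta_T$ equals $\sum_{t<T}\ell_t$, where
\[
\ell_t=\E\|Ke_t-\kappa_t\|^2 .
\]

\begin{lemma}\label{lem:inverse}
Let $\Gamma=F^\dagger C$. There is a matrix $G$ such that $Z=A-GC$ satisfies
\begin{equation}\label{eq:inverse}
e_{t+1}=Ze_t+(G-L)r_t+\eps(\omega_t-G\nu_t).
\end{equation}
The nonzero eigenvalues of $Z$ are the nonzero zeros, its corresponding eigenvectors $\xi$ are the state directions, and $v=-\Gamma\xi$. Moreover, $C=F\Gamma$ on the real spectral subspace $V$ of $Z$ for $|z|>1$.
\end{lemma}
\begin{proof}
Put $Z_0=A-E\Gamma$ and $C_2=C-F\Gamma$, and let $V^*$ be the unobservable subspace of $(Z_0,C_2)$. Choose $G_2$ such that $Z_0-G_2C_2$ is nilpotent on $\R^n/V^*$, and set $G=EF^\dagger+G_2(I-FF^\dagger)$. Then $Z=Z_0-G_2C_2$ and $GF=E$, and the latter identity gives \eqref{eq:inverse}. Generalized eigenvectors of $Z$ for $z\ne0$ lie in the complexification of $V^*$, where $C=F\Gamma$. Finally, $C\xi+Fv=0$ implies $v=-\Gamma\xi$ and $Z\xi=A\xi+Ev$.
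\end{proof}

In the i.i.d.\ model, extend $(d_t)$ to all integer times. Let $(e^\circ_t,r^\circ_t)$ be the stationary solution of \eqref{eq:error} with $\eps=0$, so that $e_t^\circ$ is a linear function of $d_{t-n},\dots,d_{t-1}$. Put $\cY_t=\sigma(r^\circ_s:s<t)$. We can now state the main result.

\begin{theorem}\label{thm:main}
In the i.i.d.\ model, consider the following statements:
\begin{itemize}
\item[(a)] $\gap(\eps)\to0$ as $\eps\to0$.
\item[(b)] $e^\circ_0$ is $\cY_0$-measurable.
\item[(c)] $h_{U(v)}=-\infty$ for every input direction $v$ of every unstable zero.
\end{itemize}
Then (b) and (c) are equivalent and imply (a). If Assumption~\ref{ass:gain} holds and (c) fails, then $\inf_{0<\eps\le1}\gap(\eps)>0$. Under that assumption, all three statements are therefore equivalent.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:sufficient} below shows that (c) implies (b). Theorem~\ref{thm:necessary} gives the positive lower bound.

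Assume (b) and fix $\eta>0$. By martingale convergence and the density of Lipschitz functions in $L^2$, there are $N$ and a Lipschitz function $f$ with
\[
\E\|e^\circ_0-f(r^\circ_{-N},\dots,r^\circ_{-1})\|^2\le\eta .
\]
For $t\ge n$, the pair $(e_t,r_t)$ differs from $(e_t^\circ,r_t^\circ)$ by $O(\eps)$ in $L^2$. Take $\kappa_t=Kf(r_{t-N},\dots,r_{t-1})$ for $t\ge N+n$, and $\kappa_t=0$ earlier. For $t\geq N+n$ we get $\ell_t\le2\|K\|^2\eta+c\eps^2$, where $c$ depends on $f$. Letting $T\to\infty$, then $\eps\to0$, then $\eta\to0$ proves (a).

The same construction works with the identity in place of $K$. Since the identity satisfies Assumption~\ref{ass:gain}, Theorem~\ref{thm:necessary} shows that (b) implies (c).
\end{proof}

\begin{corollary}\label{cor:sparse}
In the i.i.d.\ model, $\Pr(d_0=0)>0$ implies $\gap(\eps)\to0$. In contrast, suppose that there is an unstable zero and Assumption~\ref{ass:gain} holds. Then the gap over affine policies is bounded away from zero, both in the i.i.d.\ model with nonsingular covariance and in the adversarial model with $p>0$.
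\end{corollary}
\begin{proof}
An atom makes the relative entropy in \eqref{eq:entropy} infinite for every $U\ne\{0\}$, so (c) holds. For an affine policy, $\Delta_T$ depends only on first and second moments. It is therefore unchanged if the disturbances are replaced by Gaussians with the same nonsingular covariance, for which (c) fails. An adversary obtains such moments by disturbing every $\lceil1/p\rceil$th step, with a uniformly random phase and independent values uniform on the sphere of radius $\wb$.
\end{proof}

\begin{corollary}\label{cor:ma}
Let $y_t=a_0d_t+\dots+a_nd_{t-n}$ for all integers $t$, where $a_0\ne0$ and the $d_t$ are real i.i.d.\ variables of finite variance. Then $d_0$ is a function of $(y_t)_{t\le0}$ if and only if $h(d_0)=-\infty$ or $a_0z^n+\dots+a_n$ has no root with $|z|>1$.
\end{corollary}
\begin{proof}
Center the $d_t$. Apply the equivalence of (b) and (c) to the shift register with state $(d_{t-1},\dots,d_{t-n})$, taking $L=0$.
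\end{proof}

\begin{remark}
The dividing line is entropy, not the existence of a density. The density proportional to $1/(|x|\log^2|x|)$ on $|x|<1/2$ has entropy $-\infty$ and permits recovery. Independence also matters. For independent fair signs $b_t$, the stationary process $d_t=\sum_{j\ge1}3^{-j}b_{t+j}$ has a singular marginal law. Yet $y_t=d_t-3d_{t-1}=-b_t$, so $d_0$ is independent of $(y_t)_{t\le0}$.
\end{remark}

\subsection{Recovery at zero entropy power}
We need two standard properties of entropy.

\begin{lemma}\label{lem:entropy}
Let $X\in U$ be square integrable.

(i) If each $(X_i,Y_i)$ has the law of $(X,Y)$ and $\E\|N_i\|^2\to0$, then $\limsup_i h(X_i+N_i|Y_i)\le h(X|Y)$.

(ii) Let $g',g''$ be independent standard Gaussians in a Euclidean space $W$, independent of $(X,Y)$. Let $H:W\to U$ be onto, let $M$ be invertible on $W$, and put $X'=X+Hg'$. Then
\[
h(X'+HMg''|Y)-h(X'|Y)\le\tfrac12\|M\|^2\,\E\big\|\E[g'|X',Y]\big\|^2 .
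\]
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:entropy}, because the second moments converge and relative entropy is weakly lower semicontinuous \cite{de}.

For (ii), condition on $Y$ and let $q$ be the smooth density of $X'$. Gaussian integration by parts gives $\E[g'|X',Y]=-H\T\nabla\log q(X')$. Use coordinates in which $HMg''$ is standard. By de Bruijn's identity, the derivative of the entropy of $X'+\sqrt\tau HMg''$ in $\tau$ is half its Fisher information, and the latter is nonincreasing in $\tau$ \cite{dct}. The derivative is thus at most $\frac12\E\|(HM)\T\nabla\log q(X')\|^2$. Integrate over $\tau\in[0,1]$ and over $Y$.
\end{proof}

The next lemma is the main step. An unknown state translates the past disturbances by geometrically shrinking amounts, and we must estimate it from the translated sequence. Shepp \cite{shepp} used Fisher information to study when a single fixed translation can be detected. We smooth each sample at the scale of its own translation. Entropy is an integral of Fisher information over smoothing scales, as in \cite{barron}, so entropy $-\infty$ supplies infinite total information.

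\begin{lemma}\label{lem:key}
Let $Z$ be a linear map of $W$ whose eigenvalues satisfy $|z|>1$, and let $\Gamma:W\to U$ be onto. Let $(X_j,Y_j)_{j>n}$ be i.i.d.\ copies of $(X,Y)$, where $X\in U$ is square integrable and $h(X|Y)=-\infty$. Let $s\in W$ be a random vector independent of them. Then there is a linear map $\cI\ne0$ on $W$ such that $\cI s$ is a measurable function of
\[
(X_j+\Gamma Z^{-j}s,\ Y_j)_{j>n}.
\]
\end{lemma}
\begin{proof}
Choose an inner product on $W$ with $\|Z^{-1}\|<1$, so that $\Theta=(I-Z^{-1}(Z^{-1})\T)^{1/2}$ is invertible. Constants in this proof depend only on $Z$ and this choice. Fix a scale $\sigma\ge1$ and put $H_j=\sigma\Gamma Z^{-j}$. For an independent standard Gaussian $g\in W$, define
\[
\psi_j(x,y)=\E[g\,|\,X+H_jg=x,\ Y=y].
\]
Let $\cI_j$ be the second-moment matrix of $\psi_j(X+H_jg,Y)$, and let $\iota_j=\tr\cI_j\le\dim W$.

\textit{The total information is infinite.} Write $g=Z^{-1}g'+\Theta g''$ with independent standard Gaussians $g',g''$, and put $X'=X+H_{j+1}g'$. Then
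\[
X+H_jg=X'+H_{j+1}Z\Theta g''.
\]
By Lemma~\ref{lem:entropy}(ii), the finite numbers $h_j=h(X+H_jg|Y)$ satisfy
\[
h_j-h_{j+1}\le\tfrac12\|Z\|^2\iota_{j+1}.
\]
Since $H_j\to0$, Lemma~\ref{lem:entropy}(i) gives $h_j\to-\infty$. Hence $\sum_j\iota_j=\infty$.

\textit{The response to a translation is nearly linear.} Define
\[
\varphi_j(x,y)=\E\,\psi_j(x+H_jg,y),\quad m_j(a)=\E\,\varphi_j(X+H_ja,Y),
\]
with $\varphi_j=0$ where its integral is not absolutely convergent. Let $\Lambda_a(g)=\exp(\langle a,g\rangle-\|a\|^2/2)$ be the likelihood ratio of a Gaussian shift, and abbreviate $\psi=\psi_j(X+H_jg,Y)$. Then $\varphi_j(X+H_ja,Y)=\E[\psi\Lambda_a(g)|X,Y]$. By Cauchy--Schwarz this integral converges almost surely, and
\begin{equation}\label{eq:variance}
\E\|\varphi_j(X+H_ja,Y)\|^2\le\exp(\|a\|^2)\,\iota_j .
\end{equation}
The same formula shows that $m_j$ is smooth, $m_j(0)=0$, and $Dm_j(0)=\E[\psi g\T]=\cI_j$.

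A shift of $g$ by $a+\tau b$ is obtained by shifting $g'$ by $\tau Zb$ and $g''$ by $\Theta^{-1}a$. Therefore
\[
m_j(a+\tau b)=\E\big[\psi\,\Lambda_{\tau Zb}(g')\,\Lambda_{\Theta^{-1}a}(g'')\big].
\]
Differentiate at $\tau=0$ and condition on $(X',Y,g'')$. These variables determine $\psi$, and the conditional mean of $g'$ is $\psi'=\psi_{j+1}(X',Y)$. We obtain
\[
Dm_j(a)b=\E\big[\psi\,\langle\psi',Zb\rangle\,\Lambda_{\Theta^{-1}a}(g'')\big].
\]
Now $g''$ is independent of $\psi'$, and $\E(\Lambda_{\Theta^{-1}a}(g'')-1)^2\le c\|a\|^2$ for $\|a\|\le1$. Cauchy--Schwarz gives $\|Dm_j(a)-Dm_j(0)\|\le c\sqrt{\iota_j\iota_{j+1}}\,\|a\|$, so
\begin{equation}\label{eq:bias}
\|m_j(a)-\cI_ja\|\le c\sqrt{\iota_j\iota_{j+1}}\,\|a\|^2,\qquad\|a\|\le1 .
\end{equation}

\textit{The estimator.} Choose $N$ such that $S=\sum_{j=n+1}^N\iota_j$ is at least $\max\{\sigma^4,\dim W\}$. Put
\[
\hat s_\sigma=\frac\sigma S\sum_{j=n+1}^N\varphi_j(X_j+\Gamma Z^{-j}s,Y_j),\quad
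\bar\cI_\sigma=\frac1S\sum_{j=n+1}^N\cI_j .
\]
Condition on $s$, suppose that $\|s\|\le\sigma$, and take $a=s/\sigma$. The summands are independent, so by \eqref{eq:variance} the conditional variance of $\hat s_\sigma$ is at most $3\sigma^2/S\le3/\sigma^2$. Also
\[
\sum_{j=n+1}^N\sqrt{\iota_j\iota_{j+1}}\le S+\dim W\le2S.
\]
By \eqref{eq:bias}, the conditional mean of $\hat s_\sigma$ is therefore within $c\|s\|^2/\sigma$ of $\bar\cI_\sigma s$. Thus $\hat s_\sigma-\bar\cI_\sigma s\to0$ in probability as $\sigma\to\infty$.

The matrices $\bar\cI_\sigma$ are deterministic and positive semidefinite with trace one. Along a subsequence they converge to some $\cI\ne0$. Then $\cI s$ is a limit in probability of functions of the data, as required.
\end{proof}

Lemma~\ref{lem:key} recovers only part of the unknown vector. To recover all of it, we apply the lemma to the part of the state that cannot be recovered.

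\begin{theorem}\label{thm:sufficient}
In the i.i.d.\ model, condition (c) implies that $e_0^\circ$ is $\cY_0$-measurable.
\end{theorem}
\begin{proof}
The vectors $\lambda\in\R^n$ for which $\lambda\T e^\circ_0$ is $\cY_0$-measurable form a subspace. Let $W$ be its orthogonal complement, and put $s_t=\Pi_We_t^\circ$. By stationarity, $e^\circ_t-s_t$ is $\cY_t$-measurable. By the definition of $W$,
\begin{equation}\label{eq:hidden}
\begin{gathered}
\text{$\cI s_0$ is not $\cY_0$-measurable}\\
\text{for any linear map $\cI\ne0$ on $W$.}
\end{gathered}
\end{equation}
Suppose for contradiction that $W\ne\{0\}$.

By \eqref{eq:inverse} with $\eps=0$, the vector $e^\circ_1-Zs_0$ is $\cY_1$-measurable. Stationarity then shows that every $\lambda\perp ZW$ lies in $W^\perp$. Hence $W\subseteq ZW$, and comparing dimensions gives $ZW=W$. We now restrict $Z$ to $W$, where it is invertible. Since $s_{t+1}-Zs_t$ is $\cY_{t+1}$-measurable,
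\begin{equation}\label{eq:backward}
s_{-j}-Z^{-j}s_0\ \text{ is $\cY_0$-measurable for all $j\ge1$.}
\end{equation}

We claim that all eigenvalues of $Z$ on $W$ satisfy $|z|>1$. Let $\Pi_-$ and $\Pi_0$ be its spectral projections for $|z|<1$ and $|z|=1$. By \eqref{eq:backward}, $\Pi_-s_0-Z^j\Pi_-s_{-j}$ is $\cY_0$-measurable. It converges to $\Pi_-s_0$ in $L^2$, so $\Pi_-=0$ by \eqref{eq:hidden}.

If $\Pi_0\ne0$, then \eqref{eq:backward} provides observations of $Z^{-nj}\Pi_0s_0$ with the i.i.d.\ centered errors $-\Pi_0s_{-nj}$, $j\ge1$. The least-squares estimate of $\Pi_0s_0$ from $N$ of them has mean squared error at most $c\tr M_N^{-1}$, where $M_N=\sum_{j=1}^N(Z^{-nj})\T Z^{-nj}$ is formed on the range of $\Pi_0$. No nonzero orbit of $Z^{-n}$ in this range is square summable. By monotonicity and compactness of the unit sphere, the least eigenvalue of $M_N$ tends to infinity. Thus $\Pi_0s_0$ is $\cY_0$-measurable, contrary to \eqref{eq:hidden}. This proves the claim.

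Put $U=\Gamma W$. By Lemma~\ref{lem:inverse}, $U$ contains $U(v)$ for an input direction $v$ of some unstable zero. The chain rule gives
\[
h_U=h_{U(v)}+h(\Pi_{U\cap U(v)^\perp}d_0\,|\,\Pi_{U^\perp}d_0).
\]
The last term is bounded above by \eqref{eq:entropy}, so $h_U=-\infty$.

Finally, $F^\dagger r^\circ_t=\Gamma e^\circ_t+d_t$. Together with \eqref{eq:backward}, this shows that $d_{-j}+\Gamma Z^{-j}s_0$ is $\cY_0$-measurable for $j\ge1$. Its components in $U$ and $U^\perp$ are $X_j+\Gamma Z^{-j}s_0$ and $Y_j$, where
\[
X_j=\Pi_Ud_{-j},\qquad Y_j=\Pi_{U^\perp}d_{-j}.
\]
The vector $s_0$ depends only on $d_{-n},\dots,d_{-1}$, so it is independent of $(X_j,Y_j)_{j>n}$. Lemma~\ref{lem:key} now contradicts \eqref{eq:hidden}.
\end{proof}

\subsection{Loss at positive entropy power}
For the lower bound we combine Kanter's entropy calculation with the balance used in data-rate theorems \cite{ne}. An unstable zero creates uncertainty at a fixed rate. If the disturbance has finite entropy, the measurements cannot remove uncertainty at this rate while the estimation error is small.

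\begin{theorem}\label{thm:necessary}
In the i.i.d.\ model, suppose that (c) fails, and let $K$ be any matrix satisfying Assumption~\ref{ass:gain}. There is $c_0>0$ such that, for each $\eps\in(0,1]$, all estimates satisfy
\[
\sum_{t<T}\ell_t\ge c_0T-c_1(\eps),
\]
where $c_1(\eps)<\infty$ depends on neither $T$ nor the estimates.
\end{theorem}
\begin{proof}
Take an unstable zero with directions $\xi,v$ such that $h_U>-\infty$ for $U=U(v)$. The subspace $W=\operatorname{span}(\operatorname{Re}\xi,\operatorname{Im}\xi)$ is $Z$-invariant, $\Gamma W=U$, and $\alpha=\log|\det Z|_W|>0$. Put
\begin{gather*}
s_t=\Pi_We_t,\qquad X_t=\Pi_Ud_t,\qquad Y_t=\Pi_{U^\perp}d_t,\\
q_t=X_t+\Gamma s_t .
\end{gather*}

\textit{Side information.} Let $\cG_1$ be generated by the seed, $d_0$, $\nu_0$, $\Pi_{W^\perp}\omega_0$, and $(Y_t,\omega_t,\nu_t)_{t\ge1}$. Let $\cG_{t+1}=\cG_t\vee\sigma(q_t)$. Then $r_0$ and $e_1-s_1$ are $\cG_1$-measurable, and $s_1$ is conditionally a nondegenerate Gaussian on $W$. Since $C=F\Gamma$ on $W$,
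\[
r_t=C(e_t-s_t)+F(q_t+Y_t)+\eps\nu_t .
\]
Induction using \eqref{eq:inverse} shows that $r_t$, $e_{t+1}-s_{t+1}$ and $s_{t+1}-Zs_t$ are $\cG_{t+1}$-measurable for $t\ge1$. In particular, $\kappa_t$ is $\cG_t$-measurable.

\textit{Entropy balance.} Put $a_t=h(s_t|\cG_t)$. The conditional law of $X_t$ given $\cG_t$ and $s_t$ is its law given $Y_t$, and the map $(s_t,X_t)\mapsto(s_t,q_t)$ has determinant one. Expanding $h(s_t,q_t|\cG_t)$ in both orders yields
\[
a_t+h_U=h(q_t|\cG_t)+a_{t+1}-\alpha .
\]
The second moments are uniformly bounded by \eqref{eq:error}, so all these entropies are uniformly bounded above. As $a_1$ and $h_U$ are finite, all of them are finite by induction. Summing gives
\begin{equation}\label{eq:balance}
\sum_{t=1}^{T-1}\big(h(q_t|\cG_t)-h_U\big)\ge(T-1)\alpha+a_1-c .
\end{equation}

\textit{Small errors carry little information.} There is a constant $c$ such that, for every square-integrable $N\in U$ with any dependence on $d_t$,
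\begin{equation}\label{eq:usc}
h(X_t+N|Y_t)\le h_U+\alpha/2+c\,\E\|N\|^2 .
\end{equation}
Indeed, Lemma~\ref{lem:entropy}(i) gives this when $\E\|N\|^2$ is below some positive threshold. Above the threshold it follows from \eqref{eq:entropy} for $c$ large.

Let $\tilde s_t=s_t-\E[s_t|\cG_t]$ and $\tau_t=\E\|\tilde s_t\|^2$. Subtracting a $\cG_t$-measurable vector and then dropping conditioning gives $h(q_t|\cG_t)\le h(X_t+\Gamma\tilde s_t|Y_t)$. By \eqref{eq:balance} and \eqref{eq:usc},
\begin{equation}\label{eq:tau}
c\sum_{t=1}^{T-1}\tau_t\ge(T-1)\alpha/2+a_1-c .
\end{equation}

\textit{From state error to cost.} The estimates $\kappa_t$ and $\kappa_{t+1}$ provide $\cG_{t+1}$-measurable estimates of $Ks_t$ and $KZs_t$, with mean squared errors $\ell_t$ and $\ell_{t+1}$. By Assumption~\ref{ass:gain} the pair $(Z|_W,K)$ is observable. Since $\dim W\le2$, the map $s\mapsto(Ks,KZs)$ is injective on $W$. As $s_{t+1}-Zs_t$ is $\cG_{t+1}$-measurable, we conclude that $\tau_{t+1}\le c(\ell_t+\ell_{t+1})$. Substituting this and $\tau_1\le c$ into \eqref{eq:tau} proves the theorem, because only $a_1$ depends on $\eps$.
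\end{proof}

\section{Sparse Adversarial Disturbances}\label{sec:adversarial}
For bounded sparse disturbances, recovery does not require a probabilistic model. In this section the plant has an unstable zero, so $V\neq\{0\}$. Let
\[
\mu_N=\min_{\xi\in V\setminus\{0\}}\big|\{j\in[0\isep N):\Gamma Z^j\xi\ne0\}\big|
\]
be the least number of disturbed steps needed to hide an unstable zero mode for $N$ steps. Since $Z$ is invertible on $V$, this sequence is superadditive. Hence $\delta=\lim_N\mu_N/N$ exists. We call the plant \textit{nonresonant} if no ratio of two distinct unstable zeros is a root of unity. This is the counterpart for zeros of the absence of eigenvalue cycles in \cite{park}.

\begin{lemma}\label{lem:delta}
We have $\delta\ge1/n$, and $\delta=1$ for a nonresonant plant.
\end{lemma}
\begin{proof}
Input directions of unstable zeros are nonzero, so $(Z|_V,\Gamma)$ is observable. Thus $\mu_n\ge1$, and $\delta\ge1/n$.

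Suppose that $\delta<1$. For all large $N$, some $\xi\neq0$ in $V$ has $\Gamma Z^j\xi=0$ on a fixed positive fraction of $[0\isep N)$. By Szemer\'edi's theorem \cite{sz}, for $N$ large such a set contains an $n$-term arithmetic progression, say with step $b\ge1$. Then $(Z^b|_V,\Gamma)$ is unobservable, so $\Gamma$ annihilates an eigenvector of $Z^b|_V$. The kernel of $Z^b-z^bI$ is the sum of the kernels of $Z-\theta zI$ over $\theta^b=1$. For a nonresonant plant only one of these is nontrivial. The annihilated vector is therefore an eigenvector of $Z|_V$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:adversarial}
Suppose that the plant is nonresonant, has an unstable zero, and has no zero on the unit circle. In the adversarial model, $\gap(\eps)\to0$ for every $p<1$. Under Assumption~\ref{ass:gain},
\[
\gap(\eps)=\Theta\Big(\frac1{\log(1/\eps)}\Big)\quad\text{as }\eps\to0,\ \text{ for }\tfrac12\le p<1,
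\]
and $\gap(\eps)$ is bounded away from zero for $p=1$. The constants depend on the plant, the costs, the noise covariance, $\wb$, $k$ and $p$.
\end{theorem}
\begin{proof}
For $p<1$, combine Lemma~\ref{lem:delta} with Theorems~\ref{thm:upper} and~\ref{thm:lower} below. For $p=1$, the adversary may play i.i.d.\ disturbances uniform on a ball, and Theorem~\ref{thm:necessary} applies.
\end{proof}

The blind policy has cost $O(T)$ in this model. By \eqref{eq:triangle}, a vanishing gap therefore also makes the regret per step against the blind policy vanish.

\subsection{The averaging policy}
At each step, the policy guesses which recent steps were quiet and starts a copy of the unstable inverse system \eqref{eq:inverse} from every guess. It averages the copies that remain small, in the spirit of version-space prediction \cite{littlestone}. A correct copy stays accurate for order $\log(1/\eps)$ steps. The error of a wrong copy grows geometrically, which bounds the total harm it does before it is excluded.

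\begin{theorem}\label{thm:upper}
If no zero lies on the unit circle and $p<\delta$, then for all sufficiently small $\eps$ a deterministic policy achieves $\Delta_T\le cT/\log(1/\eps)$ for every $T$ and every adversary.
\end{theorem}
\begin{proof}
Extend $e_t$, $r_t$, $d_t$ and the noise by zero to negative times. Write $O_g(\beta)$ for a fixed linear function of the noise with $L^2$ norm at most $c\beta$. Let $\Pi$ be the spectral projection of $Z$ onto $V$, and put $\zeta_t=\Pi e_t$. By nilpotence in \eqref{eq:error}, $\zeta_t$ is the sum of a vector of norm at most a constant $\rho$ and a term $O_g(\eps)$.

The map $Z$ is stable on the range of $I-\Pi$. By \eqref{eq:inverse}, the filter $\bar e_{t+1}=Z\bar e_t+(I-\Pi)(G-L)r_t$, started from zero, satisfies $e_t-\zeta_t=\bar e_t+O_g(\eps)$. Hence
\begin{align}
F^\dagger r_t-\Gamma\bar e_t&=\Gamma\zeta_t+d_t+O_g(\eps),\label{eq:reading}\\
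\zeta_{t+1}&=Z\zeta_t+\Pi(G-L)r_t+O_g(\eps).\label{eq:unstable}
\end{align}

\textit{Candidates.} Fix $N$ with $k+pN<\mu_N$. Call $D\subseteq[0\isep N)$ a \textit{guess} if $|D|<\mu_N$. For each guess, the map $\mathcal O_D:\xi\mapsto(\Gamma Z^j\xi)_{j\in[0\isep N)\setminus D}$ is injective on $V$. By \eqref{eq:reading} and \eqref{eq:unstable}, at time $s+N$ the policy knows
\[
\Gamma Z^j\zeta_s+d_{s+j}+O_g(\eps),\qquad j\in[0\isep N).
\]
Applying $\mathcal O_D^\dagger$ to the entries outside $D$ gives $\zeta_s+b_{s,D}+O_g(\eps)$, where
\[
b_{s,D}=\mathcal O_D^\dagger(d_{s+j})_{j\in[0\isep N)\setminus D}\in V.
\]
The policy propagates this vector by \eqref{eq:unstable} without the noise term. Put $M=\lfloor\log(1/\eps)/(2\log\|Z\|)\rfloor$. At time $t$, each age $a\in[N\isep N+M)$ and each guess $D$ provide a \textit{candidate}
\begin{equation}\label{eq:candidate}
\zeta_t+Z^ab_{t-a,D}+O_g(\sqrt\eps),
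\end{equation}
since the noise is amplified by at most $c\|Z\|^a\le c/\sqrt\eps$.

A candidate \textit{survives} if its norm is at most $\rho+2$. Let $\hat\zeta_t$ be the mean of the survivors, or zero if there are none. The policy plays $\kappa_t=K(\bar e_t+\hat\zeta_t)$.

\textit{Error at one step.} Let $\eta_t$ be the largest norm of the noise terms in $\zeta_t$ and in the at most $2^NM$ candidates \eqref{eq:candidate}. Then $\E\eta_t^2\le cM\eps$. If $\eta_t>1$, then $\|\hat\zeta_t-\zeta_t\|\le2\rho+2+\eta_t\le c\eta_t$.

Suppose that $\eta_t\le1$. By \eqref{eq:budget}, the true set of disturbed steps in each block is a guess. It has $b_{t-a,D}=0$, so its candidate survives, and there are at least $M$ survivors. Every survivor satisfies $\|Z^ab_{t-a,D}\|\le\rho'$, where $\rho'=2\rho+4$. Put $\chi(x)=\|x\|^2\mathbf 1\{\|x\|\le\rho'\}$. Using Jensen's inequality, we obtain in both cases
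\begin{equation}\label{eq:average}
\|\hat\zeta_t-\zeta_t\|^2\le c\eta_t^2+\frac2M\sum_{a,D}\chi(Z^ab_{t-a,D}).
\end{equation}

\textit{Summing over time.} Fix $s$ and $D$. Measure the orbit of $b_{s,D}$ backwards from the last age, if any, at which its norm is at most $\rho'$. This gives
\[
\sum_a\chi(Z^ab_{s,D})\le(\rho')^2\sum_{i\ge0}\|(Z|_V)^{-i}\|^2=c .
\]
For $t\in[0\isep T)$, only starts $s$ with $-N<s<T-N$ contribute to \eqref{eq:average}. Therefore
\[
\sum_{t<T}\ell_t\le cTM\eps+cT/M\le cT/\log(1/\eps).\qedhere
\]
\end{proof}

For fixed plant and budget, this policy stores and updates $O(\log(1/\eps))$ vectors per step.

\subsection{Lower bound for dense attacks}
An adversary that controls half of the steps can split one hidden trajectory between two equally plausible explanations.

\begin{theorem}\label{thm:lower}
If Assumption~\ref{ass:gain} holds and $p\ge1/2$, then $\gap(\eps)\ge c/\log(1/\eps)$ for $\eps\le1/2$.
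\end{theorem}
\begin{proof}
Choose $\xi\in V$ with $K\xi\neq0$, scaled so that $\|\Gamma Z^{-j}\xi\|\le\wb$ for all $j\ge1$, with inverses taken on $V$. Choose a positive integer $M\le c\log(1/\eps)$ with $\|Z^{-M}\xi\|\le\eps$. Divide time into episodes $[t-M-1\isep t)$, each beginning with a quiet step. In each episode the adversary tosses a fresh fair coin. For $1\le j\le M$, it plays
\[
d_{t-j}=\begin{cases}
-\Gamma Z^{-j}\xi,&\text{heads and $j$ odd},\\
\phantom{-}\Gamma Z^{-j}\xi,&\text{tails and $j$ even},\\
\phantom{-}0,&\text{otherwise}.
\end{cases}
\]
No two consecutive steps are disturbed, so \eqref{eq:budget} holds.

Change tails to heads in one episode, and add $Z^{-M}\xi/\eps$ to $\omega_{t-M-1}$. Each $d_{t-j}$ changes by $-\Gamma Z^{-j}\xi$. Since $C=F\Gamma$ on $V$, induction using \eqref{eq:inverse} shows that $e_{t-j}$ changes by $Z^{-j}\xi$ and that no residual before time $t$ changes. Thus $\kappa_t$ stays the same while $Ke_t$ moves by $K\xi$. The two squared errors sum to at least $\|K\xi\|^2/2$.

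The Gaussian noise was shifted by a vector of norm at most one, so its original and shifted laws have a common part of mass at least $c$. Hence $\ell_t\ge c\|K\xi\|^2$. There is one such time $t$ in every $M+1$ steps, which proves the bound.
\end{proof}

\section{Example}
Consider a triple integrator sampled with unit period, where the disturbance enters with the input and only position is measured:
\[
A=\begin{bmatrix}1&1&1/2\\0&1&1\\0&0&1\end{bmatrix},\quad
B=E=\begin{bmatrix}1/6\\1/2\\1\end{bmatrix},\quad
C_0\T=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
Here $F=1/6$, and the noiseless residual is
\[
r^\circ_t=(d_t+4d_{t-1}+d_{t-2})/6 .
\]
The nonzero zeros are $-2\pm\sqrt3$, so exactly one is unstable.

Let the $d_t$ be centered and i.i.d.\ with unit variance. An observer who knows the state predicts $r_t^\circ$, and hence the next position, with error variance $1/36$. By the Kolmogorov--Szeg\H{o} formula, the best linear predictor from past residuals has error variance $(2+\sqrt3)^2/36$, about $13.9$ times larger. This cannot be improved for Gaussian disturbances. If the disturbance instead vanishes on one step in a thousand and is Gaussian otherwise, Corollary~\ref{cor:ma} shows that a nonlinear predictor attains $1/36$ exactly. The plant is also nonresonant with no zero on the unit circle, so Theorem~\ref{thm:adversarial} gives recovery against bounded adversaries of any duty cycle below one.

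\section{Conclusion}
We studied when output feedback matches the LQR as background noise vanishes. Under Assumptions~\ref{ass:standing} and~\ref{ass:gain}, with i.i.d.\ disturbances of finite variance, unstable zeros cause a lasting loss exactly when the disturbance has positive conditional entropy power along one of their directions. Sparse disturbances never do. For nonresonant plants with no zero on the unit circle, recovery extends to bounded adversaries of any duty cycle below one. When such a plant has an unstable zero and the duty cycle is at least one half, the optimal rate is $1/\log(1/\eps)$. Our i.i.d.\ criterion gives no convergence rate, and plants whose matrix $F$ is not injective remain open.

\end{document}
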